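# Technical Note—Sharp Variance-Inflation Thresholds for Minimax Linear Programs with Independent Random Rows

Claude

*Autonomous unpublished manuscript*

We study two-stage linear programs with a bounded first-stage region, an arbitrary finite-valued linear recourse function, and $m$ independent random rows of which only the means and covariance matrices are known. A randomized polynomial-time procedure finds a decision whose worst expected cost is, up to any prescribed tolerance, at most the minimax value obtained when all covariances are multiplied by $\frac12\ln m+30$. If the rows are known to be symmetric, the factor is $\frac14\ln m+30$. Unless NP ⊆ BPP, neither $\frac12$ nor $\frac14$ can be lowered. For nonnegative right-hand sides, with data and tolerance given in binary, even the factor $2^m$ is unattainable under the same assumption.

A DECISION MAKER who knows only some moments of the data of a linear program is playing a game against nature, in the sense of Žáčková [18]. Jagannathan [7] pointed out that the minimax theorem gives no effective way to solve this game. For simple recourse he supplied one, using sharp bounds of Scarf's type [17] on the expected excess of an arbitrary, a symmetric, or a nonnegative random variable. Simple recourse lets nature treat each row separately. This note determines how well the game can be solved when the rows are independent but the recourse couples them arbitrarily.

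The model is

$$\min_{x\in S}\ c'x+E\,Q(b-Ax),\qquad Q(\xi)=\min\{q'y: Wy=\xi,\ y\in Y\}. \tag{1}$$

The data are rational, $S$ and $Y$ are polyhedra given by inequalities, $S$ is nonempty and bounded, and $Q$ is finite on $\mathbb R^m$. The rows $(a_i,b_i)$, $i=1,\dots,m$, are independent, with known means $(\bar a_i,\bar b_i)$ and covariance matrices $V_i$. There are two main cases:

(a) Nothing else is known. We put $\theta=1/4$.

(b) Each row is symmetric about its mean. We put $\theta=1/8$.

Let $\Phi_\kappa(x)$ be the supremum of the objective of (1) when each $V_i$ is replaced by $\kappa V_i$, and let $v(\kappa)=\min_{x\in S}\Phi_\kappa(x)$. A procedure has *inflation* $\kappa=\kappa(m)$ if, given the data and $\epsilon>0$, it returns $\hat x\in S$ and $\hat v$ such that, with probability at least $2/3$,

$$\Phi_1(\hat x)\le \hat v\le v(\kappa)+\epsilon. \tag{2}$$

It is *efficient* if its running time is polynomial in the length of the data and in $\log(1/\epsilon)$. Measuring an approximation by an enlargement of the uncertainty is customary in robust optimization [2]. We show that, unless NP ⊆ BPP, the best leading term for the inflation of an efficient procedure is $2\theta\ln m$. The two values of $\theta$ are the constants in Jagannathan's bounds.

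For general recourse without independence, the mean-covariance problem is NP-hard [3]. With independence, nature's strategy set is not convex. The classical remedy is to replace each variable by one that is largest in the convex order. This is exact when the ranges and means, and possibly the mean absolute deviations, are given [1, 11, 16]; see also [14]. A mean-variance class has no largest member. Its envelope is a scaled Student distribution with two degrees of freedom [4, 13], whose variance is infinite. Truncating the envelope gives an inflation that grows without bound as $\epsilon\to0$. Work on independent variables with given variances, such as [10], concerns a single sum. We know of no earlier approximation threshold for (1).

Section 1 compares the supremum over product distributions with an explicit expression. Section 2 turns this expression into a convex program. Section 3 proves that the constants are best possible and treats nonnegative variables. Section 4 examines two customary substitutes for the model.

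## 1. PRELIMINARY RESULTS

Call a random variable *admissible* if it has mean zero and variance at most one and, in case (b), is symmetric. An admissible $Z$ satisfies

$$EZ^+\le 1/2,\qquad E(Z-t)^+\le\theta/t\quad(t>0). \tag{3}$$

The second inequality follows from $(z-t)^+\le (z^+)^2/4t$. By [7, Theorem 1 and Corollary 1.2], the maximum of $E(Z-t)^+$ for $t\ge1/2$ is $[(1+t^2)^{1/2}-t]/2$ in case (a) and $1/8t$ in case (b). Hence, for $0<\eta\le 1$,

$$\max_Z\ t\,E(Z-t)^+\ge(1-\eta)\theta\qquad\text{if } t\ge1/\eta. \tag{4}$$

For a convex Lipschitz function $f$ on $\mathbb R^m$, put

$$M_\kappa(f)=\sup E f(\kappa^{1/2}Z),$$

where $Z$ has independent admissible components. Let $M^s_\kappa(f)\le M_\kappa(f)$ be the supremum restricted to symmetric components. Both are nondecreasing in $\kappa$, since shrinking a variable preserves admissibility.

Let $K=\lceil4\sqrt m\,\rceil$, and let $T_0$ be the symmetric random variable with

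$$P(T_0=0)=2\theta,\qquad P(T_0=1)=\frac{1-3\theta}2,$$

$$P(T_0=k)=\frac{2\theta}{k^3-k}\quad(k=2,\dots,K),\qquad P(T_0=2K+1)=\frac{\theta}{K^2+K}.$$

The sums telescope, giving $P(T_0>k)=\theta/(k^2+k)$ for $k=1,\dots,K$ and then

$$ET_0^+=1/2,\qquad E(T_0-k)^+=\theta/k\quad(k=1,\dots,K). \tag{5}$$

The function $E(T_0-t)^+$ is linear between consecutive integers, and also on $[K,2K+1]$, where it falls to zero. Since $K\le5\sqrt m$,

$$ET_0^2=4\int_0^\infty E(T_0-t)^+dt=1+2\theta+4\theta\sum_{k=1}^K\frac1k\le2\theta\ln m+5. \tag{6}$$

**LEMMA 1.** *For every admissible $Z$ there is a symmetric $J$, independent of $T_0$, such that $EJ^2\le2$, $|J|>K$ whenever $J\ne0$, and $Eg(Z)\le Eg(T_0+J)$ for every convex Lipschitz $g$.*

*Proof.* On $\{|z|>K\}$ let the distribution of $J$ be the sum of those of $Z$ and $-Z$. This uses mass at most $2/K^2$; put the rest at zero. The first two properties are clear.

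For $0\le t\le K$ we have $E(Z-t)^+\le E(T_0-t)^+$. Indeed, this holds at the integers by (3) and (5), and between them the left side is convex and the right side is linear. For $t>K$ we have $E(Z-t)^+\le E(J-t)^+$. By Jensen's inequality, both right sides are at most $E(T_0+J-t)^+$.

The same argument applies to $-Z$. Since $(z+t)^+=z+t+(-z-t)^+$, it follows that $E(Z-t)^+\le E(T_0+J-t)^+$ for all real $t$. For variables with equal means this is the usual criterion for the convex order [13]. ∎

Let $T$ be a vector of $m$ independent copies of $T_0$, let $e_i$ be the $i$th unit vector, and put $F(z)=Ef(T+z)$. For $w\in\{K,2K,4K,\dots\}$ define

$$G_{iw}(f)=\Big(1-\frac{9m}{w^2}\Big)F(0)+\frac{9m}{2w^2}\big[F(we_i)+F(-we_i)\big],$$

$$U(f)=\frac1m\sum_{i=1}^m\sup_w G_{iw}(f). \tag{7}$$

The weights in $G_{iw}$ are nonnegative and sum to one. Thus in $U$ nature's joint choice of $m$ distributions is replaced by $m$ separate choices of a single number.

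**THEOREM 1.** *Let $\kappa_0=2\theta\ln m+28$. For every convex Lipschitz $f$,*

$$M_1(f)\le U(f)\le M^s_{\kappa_0}(f).$$

The proof compares independent rare jumps with mutually exclusive ones, an idea familiar from Johnson and Schechtman [9].

*Proof.* The function $H(z)=[F(z)+F(-z)]/2-F(0)$ is even and convex and vanishes at zero. It is therefore nonnegative and nondecreasing along rays. With $\lambda_i=\sup_wH(we_i)/w^2$ we have

$$U(f)=F(0)+9\sum_i\lambda_i. \tag{8}$$

Rounding $|t|$ up to the next allowed $w$ shows that $H(te_i)\le4\lambda_it^2$ for $|t|\ge K$.

Let $Z$ have independent admissible components. Apply Lemma 1 to one component at a time. We obtain a vector $J$ with independent symmetric components such that

$$Ef(Z)\le EF(J)=F(0)+EH(J).$$

Let $\nu$ be the number of nonzero components of $J$. If $\nu\ge1$, then $J$ is the average of the $\nu$ nonzero vectors $\nu J_ie_i$. Hence

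$$H(J)\le\frac1\nu\sum_{i:J_i\ne0}H(\nu J_ie_i)\le4\nu\sum_i\lambda_iJ_i^2.$$

By independence and $P(J_j\neq0)\le 2/K^2$,

$$E(\nu J_i^2)\le2(1+2m/K^2)\le9/4.$$

So $EH(J)\le9\sum\lambda_i$, which proves the first inequality.

For the second, fix allowed values $w_1,\dots,w_m$. Let $X_1,\dots,X_m$ be independent, with $X_i$ equal to each of $\pm w_i$ with probability $9m/2w_i^2$ and zero otherwise. Independently, form a set $B$ by including each index with probability $1/m$, and let $p=P(B\neq\emptyset)\ge1-1/e$. Choose $I$ uniformly from $B$, or from all indices if $B$ is empty. Then $I$ is uniform and $P(I\in B\mid I)=p$.

The variables $J_i^*=X_i1_{\{i\in B\}}/p$ are independent and symmetric, with variance $9/p^2<23$. Moreover $E(J^*\mid I,X_I)=X_Ie_I$. Taking $T$ independent of all these variables, Jensen's inequality gives

$$\frac1m\sum_iG_{iw_i}(f)=EF(X_Ie_I)\le EF(J^*)=Ef(T+J^*).$$

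By (6), the components of $T+J^*$ are independent and symmetric with variance at most $\kappa_0$. Taking the supremum over the $w_i$ completes the proof. ∎

## 2. GENERAL RECOURSE, RANDOM $a_{ij}$ AND RHS ELEMENTS

Write $\tilde x=(-x,1)$ and $\sigma_i(x)=(\tilde x'V_i\tilde x)^{1/2}$. For $u=(x,s)$ with $s\in\mathbb R^m_+$, define

$$f_u(z)=c'x+Q\big(\bar b-\bar Ax+(s_1z_1,\dots,s_mz_m)'\big).$$

This is convex in $z$ for fixed $u$ and convex in $u$ for fixed $z$. Also, $M_\kappa(f_u)$ is nondecreasing in each $s_i$.

As in [7, Section 3] and [15], each row reduces to one variable:

$$\Phi_\kappa(x)=M_\kappa(f_{(x,\sigma(x))}). \tag{9}$$

The inequality $\le$ holds because $b_i-a_i'x$ has variance $\kappa\sigma_i(x)^2$. Conversely, given an admissible $Z_i$, let row $i$ deviate from its mean by $\kappa^{1/2}Z_iV_i\tilde x/\sigma_i(x)$, or by zero if $\sigma_i(x)=0$. Its covariance is at most $\kappa V_i$ in the semidefinite order. An independent centered normal vector makes up the difference, preserves symmetry, and cannot lower the expected cost.

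Theorem 1 and (9) reduce (1) to the minimization of the convex function $U(f_u)$. It remains to make this program finite.

Put $\delta=1/(100m)$ and $\alpha=1+\delta$. Draw independent copies $T^1,\dots,T^r$ of $T$. Let $\tilde G_{iw}(u)$ be the expression $G_{iw}$ with $F(z)$ replaced by

$$\frac1{2r}\sum_{l=1}^r\big[f_u(\alpha(z+T^l))+f_u(\alpha(z-T^l))\big].$$

Choose an integer $\bar s$ of polynomial length that exceeds every $\sigma_i(x)+1$ on $S$. The deterministic program is

$$\min\ \tilde U(u)=\frac1m\sum_i\max_{w\le\bar w}\tilde G_{iw}(u) \tag{10}$$

$$\sigma_i(x)\le s_i\le\bar s,\quad i=1,\dots,m,\quad x\in S.$$

Every occurrence of $Q$ has a nonnegative weight. Giving each its own copy of $y$ makes (10) a linear program with $m$ additional second-order cone constraints. If only $b$ is random, these are simple bounds.

**THEOREM 2.** *In cases (a) and (b), the numbers $r$ and $\log\bar w$ can be chosen of polynomial size so that solving (10) is an efficient procedure with inflation $\kappa=2\theta\ln m+30$.*

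*Proof.* Note that $\alpha^4\kappa_0\le\kappa$. We show that, with probability at least $2/3$,

$$M_1(f_u)-\epsilon/3\le\tilde U(u)\le M^s_\kappa(f_u)+\epsilon/3\quad\text{for all }u\in S\times[0,\bar s]^m. \tag{11}$$

By linear programming duality, $Q$ is a maximum of affine functions whose coefficients have polynomial length. Hence there is a computable $\Lambda$, of polynomial length, that bounds the Lipschitz constants of $f_u(\alpha z)$ in $z$ and of $M_1(f_u)$, $M^s_\kappa(f_u)$ and $\tilde U(u)$ in $u$. By (8), dropping the values $w>\bar w$ changes $U(f_u(\alpha\,\cdot))$ by at most $9m\Lambda/\bar w$. Choose $\bar w\ge K$ to make this at most $\epsilon/6$.

Now fix $u$ and write $f=f_u$. Adding an affine function to $f$ shifts all the quantities being compared by its value at zero, because the sample is used with both signs. We may therefore assume $f\ge0=f(0)$. Put $D=M_1(f)$.

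The sampling error can be measured against $D$ itself. For $t\ge1$, the variable equal to each of $\pm t$ with probability $1/2t^2$, and zero otherwise, is admissible. Thus $f(\pm te_i)\le2t^2D$, and

$$f(z)\le\frac1m\sum_if(mz_ie_i)\le2m^2t^2D\qquad\text{if }\|z\|_\infty\le t,\ t\ge1.$$

We have $\|T\|_\infty\le3K$ and $\|T\pm we_i\|_\infty\le4w$. So $\tilde G_{iw}(u)$ is an average of $r$ independent terms with mean $G_{iw}(f(\alpha\,\cdot))$, each lying between zero and

$$2m^2\alpha^2(9K^2+144m)D\le800m^3D.$$

By Hoeffding's inequality, its error exceeds $\delta D$ with probability at most $2\exp[-2r\delta^2/(800m^3)^2]$. If no such error occurs, then

$$|\tilde U(u)-U(f(\alpha\,\cdot))|\le\delta D+\epsilon/6.$$

Convexity gives $f(\alpha z)\ge\alpha f(z)$. Together with Theorem 1 this yields $U(f(\alpha\,\cdot))\ge\alpha D=D+\delta D$, and then

$$U(f(\alpha\,\cdot))+\delta D\le\alpha\, U(f(\alpha\,\cdot))\le\alpha M^s_{\alpha^2\kappa_0}(f)\le M^s_{\alpha^4\kappa_0}(f).$$

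Thus (11) holds at $u$ with $\epsilon/6$ in place of $\epsilon/3$.

The set $S\times[0,\bar s]^m$ has an $\epsilon/(12\Lambda)$-net whose cardinality has polynomial logarithm. A union bound over the net and the pairs $(i,w)$ proves (11) with polynomial $r$.

The ellipsoid method [6] finds in polynomial time a feasible point $\hat u=(\hat x,\hat s)$ of (10) that is optimal within $\epsilon/3$. Put $\hat v=\tilde U(\hat u)+\epsilon/3$. By (9) and (11),

$$\Phi_1(\hat x)\le M_1(f_{\hat u})\le\hat v\le\min_{x\in S}M^s_\kappa(f_{(x,\sigma(x))})+\epsilon\le v(\kappa)+\epsilon. \tag{12}$$

∎

**COROLLARY 2.1.** *If $Q$ is a norm and $c'x\ge0$ on $S$, then with probability at least $2/3$,*

$$\Phi_1(\hat x)\le\hat v\le(2\theta\ln m+30)^{1/2}\,v(1)+\epsilon.$$

*Proof.* For symmetric $\xi$ and fixed $d$, the function $t\mapsto EQ(td+\xi)$ is even and convex. Hence $EQ(d+\kappa^{1/2}\xi)\le\kappa^{1/2}EQ(d+\xi)$. Apply this to $M^s_\kappa$ in (12). ∎

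*Remark.* We have not tried to reduce the sample size or the constant 30, which dominates the logarithm for moderate $m$. Only the leading term is claimed to be optimal.

## 3. LOWER BOUNDS ON THE INFLATION

The idea is to give each row one of many thresholds at which a cost may begin. If all the weight falls on one threshold, nature collects the amount (4). If it is spread evenly over the thresholds, the cost is bounded by a small quadratic, and nature collects much less. Deciding which situation holds will be NP-hard.

A *label cover instance* consists of a bipartite graph, a set of labels, and, for each edge $e=(v,w)$, a possibly partial map $\pi_e$ on the labels. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $w$. The *value* is the largest fraction of edges that a labeling can satisfy. Let the size $N$ bound the numbers of vertices, edges and labels. We use the following theorem of Dinur and Steurer [5], which builds on [12].

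*For every fixed $a>0$, it is NP-hard to distinguish instances of value one from instances of value at most $(\ln N)^{-a}$.*

Let $P$ be the polytope of families $p=(p_v)$ of probability distributions on the labels such that, for each edge $e=(v,w)$,

$$p_v(a)\le p_w(\pi_e(a)),$$

the right side being zero where $\pi_e$ is undefined. A labeling of value one gives an integral point of $P$. Emptiness of $P$ can be tested in polynomial time, so we assume $P\neq\emptyset$.

**LEMMA 2.** *Let $1/\eta$ be an integer greater than one, let $k\le N/2$ be a power of two, and put $R=(1+\eta)^k/\eta$. In time polynomial in $N$ and $R$, one can construct a norm $Q$ on $\mathbb R^m$ of the form in (1), with $m\le16R^2N^5$, such that:*

*(i) if the instance has value one, then $M_1(Q)\ge1-\eta-8/N$;*

*(ii) if its value is at most $(\eta/2k)^2$, then $M_1(Q)\le(1+\eta)(4\theta k\eta)^{-1/2}+16k/N$;*

*(iii) $Q(e_i)\le R/(\theta m)$ for all $i$.*

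*Proof.* Let $\mathcal T$ consist of the $2k$ thresholds $\pm(1+\eta)^j/\eta$, $j=1,\dots,k$. For $t\in\mathcal T$ put $\phi_t(z)=(tz-t^2)^+$, a convex function with Lipschitz constant at most $R$. For $t>0$,

$$\phi_t(z)\le\frac{1+\eta}\eta\int_{t/(1+\eta)}^t(z-\tau)^+d\tau.$$

These intervals do not overlap, and only thresholds with the sign of $z$ contribute. Therefore

$$\sum_{t\in\mathcal T}\phi_t(z)\le\frac{(1+\eta)z^2}{2\eta}. \tag{13}$$

We assign thresholds to labels by hashing, as in the leftover hash lemma [8]. Embed the labels in a field of characteristic two with fewer than $2N$ elements. Let $\mathcal H$ be the family of maps sending $a$ to the first $\log_2(2k)$ bits of $\beta a+\beta'$, indexed by all pairs $\beta,\beta'$ in the field. Read these bits as an element of $\mathcal T$. Then $|\mathcal H|\le4N^2$, and for uniform $h\in\mathcal H$ the values $h(a)$ are uniform and pairwise independent.

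For each pair $g=(e,h)$ of an edge and a member of $\mathcal H$, create a group of $r=\lceil RN\rceil^2$ rows. This gives $m\le16R^2N^5$ rows. Let $g(i)$ be the group of row $i$. For $g=(e,h)$ with $e=(v,w)$, put

$$\omega_{gt}(p)=\sum_{a:\,h(a)=t}p_v(a).$$

These weights are nonnegative and sum to one over $t$. Define

$$\Psi(z)=\max_{p\in P}\frac1m\sum_{i=1}^m\sum_{t\in\mathcal T}\omega_{g(i)t}(p)\,\phi_t(z_i),$$

$$Q(z)=\inf\{s>0:\ \Psi(z/s)\le\theta,\ \Psi(-z/s)\le\theta\}.$$

The function $\Psi$ is convex and nonnegative, and it vanishes near zero. Also $\max\{\Psi(z),\Psi(-z)\}\to\infty$ as $\|z\|\to\infty$. So $Q$ is a norm. Since $\Psi(\tau e_i)\le R|\tau|/m$, (iii) holds.

To write $Q$ as a linear program, let $P=\{p:Cp\le d\}$. By duality, for $s>0$ the condition $\Psi(z/s)\le\theta$ holds if and only if there are $\zeta\ge0$ and $\lambda\ge0$ with

$$\zeta_{it}\ge tz_i-t^2s,\qquad C'\lambda=L\zeta,\qquad d'\lambda\le\theta s.$$

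Here $L$ is defined by $p'L\zeta=m^{-1}\sum_{i,t}\omega_{g(i)t}(p)\zeta_{it}$. Minimizing $s\ge0$ subject to this system and a second copy for $-z$ gives $Q(z)$.

(i) Take an integral $p\in P$. It assigns a single threshold $t_i$ to row $i$, and $\Psi(z)\ge m^{-1}\sum\phi_{t_i}(z_i)$. By (4), reflected when $t_i<0$, there are independent admissible $Z_i$ for which $X=m^{-1}\sum\phi_{t_i}(Z_i)$ has mean at least $(1-\eta)\theta$. Its standard deviation is at most $R/\sqrt m\le1/N$.

If $Q(z)\le1$, convexity gives $\Psi(z)\le\theta Q(z)$. Hence $Q(Z)\ge\min(1,X/\theta)$, and

$$EQ(Z)\ge1-\eta-E|X-EX|/\theta\ge1-\eta-8/N.$$

(ii) Let $p\in P$. Labels drawn independently from the $p_v$ satisfy $e=(v,w)$ with probability at least $\|p_v\|_2^2$. So the average of $\|p_v\|_2$ over the edges is at most $\eta/2k$.

For fixed $e$ and uniform $h$, the weight $\omega_{gt}(p)$ has mean $1/2k$ and variance at most $\|p_v\|_2^2/2k$. The largest of the $2k$ deviations is at most their Euclidean norm, whose mean is at most $\|p_v\|_2$. Thus

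$$\operatorname{avg}_g\ \max_t\omega_{gt}(p)\le\frac{1+\eta}{2k}\qquad\text{for every }p\in P. \tag{14}$$

Let $Z$ have independent admissible components, and put

$$s=\frac{1+\eta}{(4\theta k\eta)^{1/2}},\qquad X_{gt}=\frac1r\sum_{i:\,g(i)=g}\phi_t(Z_i/s),\qquad\Delta=\operatorname{avg}_g\sum_t|X_{gt}-EX_{gt}|.$$

By (13), $\sum_tEX_{gt}\le(1+\eta)/(2\eta s^2)$ for each $g$. With (14) this gives

$$\Psi(Z/s)\le\frac{(1+\eta)^2}{4k\eta s^2}+\Delta=\theta+\Delta.$$

The same bound holds for $\Psi(-Z/s)$, since $\phi_t(-z)=\phi_{-t}(z)$. Convexity now gives $Q(Z)\le s(1+\Delta/\theta)$.

By independence, $X_{gt}$ has standard deviation at most $R/(s\sqrt r)\le1/(sN)$. Hence $E\Delta\le2k/(sN)$ and $EQ(Z)\le s+16k/N$. ∎

**THEOREM 3.** *In case (a) or (b), fix $0<\gamma<2\theta$.*

*(i) It is NP-hard to approximate $v(1)$ within the factor $(\gamma\ln m)^{1/2}$. This holds even if $Q$ is a norm, $S=\{0\}$, and each $b_i$ has mean zero and variance one.*

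*(ii) Unless NP ⊆ BPP, no efficient procedure has inflation at most $\gamma\ln m$ for all large $m$, even when only $b$ is random. When $A$ may be random, the conclusion also holds for procedures that return only a decision $\hat x$ with $\Phi_1(\hat x)\le v(\gamma\ln m)+\epsilon$.*

*Proof.* Choose $\eta$, the reciprocal of an integer, so small that

$$(1+\eta)^{5/2}(\gamma/2\theta)^{1/2}\le1-4\eta.$$

Apply Lemma 2 with $k$ the least power of two not below $3\eta^{-2}\ln N$. Then $R\le N^{6/\eta}/\eta$, so the construction takes polynomial time. For large $N$ we have $k\le N/2$, $(\ln N)^{-3}\le(\eta/2k)^2$, and

$$\ln m\le2k\eta+6\ln N\le2k\eta(1+\eta).$$

Put $\kappa=\gamma\ln m$ and let $N$ be large. An instance of value one gives

$$M_1(Q)\ge1-2\eta. \tag{15}$$

An instance of value at most $(\ln N)^{-3}$ gives $M_1(Q)\le(1+\eta)^2(4\theta k\eta)^{-1/2}$, and hence

$$M_\kappa(Q)=\kappa^{1/2}M_1(Q)\le1-4\eta. \tag{16}$$

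With $S=\{0\}$ and standardized $b_i$ we have $v(\kappa)=M_\kappa(Q)$. This proves (i). A number $\hat v$ satisfying (2) with $\epsilon=\eta$ distinguishes (15) from (16), which proves the first part of (ii).

For the last part take $S=[0,1]$, $c=-(1-3\eta)$, $b=0$, and scalar $a_i$ with mean zero and variance one. Then $\Phi_\kappa(x)=x[M_\kappa(Q)-1+3\eta]$. Under (15), $\eta\hat x\le\Phi_1(\hat x)\le\epsilon$. Under (16), $-\hat x\le\Phi_1(\hat x)\le-\eta+\epsilon$. With $\epsilon=\eta^2/4$, the two cases give $\hat x\le\eta/4$ and $\hat x\ge3\eta/4$. ∎

So the leading constants in both Theorem 2 and Corollary 2.1 are best possible. The next result explains why, for general $Q$, we inflate the variances rather than the cost.

**COROLLARY 3.1.** *There is a constant $\gamma_0>0$ such that, in cases (a) and (b), it is NP-hard to approximate $v(1)$ within the factor $\gamma_0m$, even if $Q\ge0$ and $S=\{0\}$.*

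*Proof.* In Lemma 2 take $\eta=1/8$ and a constant $k$ with $(1+\eta)(4\theta k\eta)^{-1/2}\le1/8$. Then $R$ is constant. Use the recourse function $(Q-1/2)^+$, and let $N$ be large.

In case (i) of the lemma, Jensen's inequality gives $v(1)\ge1/4$. In case (ii), every $Z$ with independent admissible components has $EQ(Z)\le1/4$. The Efron–Stein inequality and (iii) give

$$\operatorname{Var}Q(Z)\le\sum_iQ(e_i)^2\le R^2/(\theta^2m).$$

Since $(z-t)^+\le z^2/4t$, taking $t=1/4$ gives $E(Q(Z)-1/2)^+\le\operatorname{Var}Q(Z)$. The ratio between the two cases is at least $\theta^2m/4R^2$. ∎

The third class in [7] behaves differently. Let $A$ be deterministic and the $b_i$ independent and nonnegative, with given means and variances. Define $v(\kappa)$ by multiplying the variances by $\kappa$ while keeping the means and the nonnegativity.

**THEOREM 4.** *Unless NP ⊆ BPP, the nonnegative model has no efficient procedure with inflation $2^m$.*

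*Proof.* It is NP-hard to decide whether a graph on $m$ vertices has a stable set of size $k\le m$. Let

$$\Pi=\{\pi\in[0,1]^m:\ \pi_i+\pi_j\le1\text{ for every edge }ij\},$$

$$Q(b)=\Big[\max_{\pi\in\Pi}\sum_i\pi_i(1-b_i)-k+\tfrac12\Big]^+.$$

By duality, $Q$ has the form in (1). Take $S=\{0\}$, $\kappa=2^m$, means one, and standard deviations $\sigma=(8m^3\kappa)^{-(m+1)}$. Put $\beta=\frac12(\sigma^2/2)^k$.

Suppose a stable set of size $k$ exists. Let each $b_i$ be zero with probability $\sigma^2/(1+\sigma^2)$ and $1+\sigma^2$ otherwise. When $b$ vanishes on the stable set, $Q(b)\ge1/2$. Hence $v(1)\ge\beta$.

Suppose none exists. Then any $k$ components of any $\pi\in\Pi$ sum to at most $k-1$. So for $b\ge0$, $Q(b)>0$ requires $k+1$ components of $b$ to be below $1-1/2m$. Each of these events has probability at most $4m^2\kappa\sigma^2$, and $Q(b)\le m$. By independence,

$$v(\kappa)\le m(4m^3\kappa\sigma^2)^{k+1}\le\beta/4.$$

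The tolerance $\epsilon=\beta/4$ separates the two cases, and all numbers have polynomial length. ∎

*Remark.* This proof uses exponentially small variances and tolerance, whereas the numbers in Theorem 3 are of polynomial magnitude. Theorem 4 does not exclude procedures whose time is polynomial in $1/\epsilon$ and in the magnitude of the costs.

## 4. COMPARISON WITH THE NORMAL AND UNCORRELATED MODELS

Jagannathan closes by setting his program beside the one for normal data. For general recourse, both the normal model and the model that keeps only zero correlations between rows have inflation of order at least $m/\ln m$. In the following examples $S=\{0\}$ and the $b_i$ are standardized.

Suppose first that $\hat v$ is the expected cost under independent normal variables whose variances are multiplied by a safety factor $\beta(m)$. For $Q(\xi)=\|\xi\|_\infty$ this gives $\hat v\le(2\beta\ln2m)^{1/2}$. If instead each $b_i$ equals each of $\pm\sqrt m$ with probability $1/2m$, and zero otherwise, the expected cost is at least $(1-1/e)\sqrt m$. So the first inequality in (2) forces

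$$\beta\ge(1-1/e)^2m/(2\ln2m).$$

For $Q(\xi)=|\xi_1|$, the second inequality in (2) then forces $\kappa\ge2\beta/\pi$.

Suppose next that $\hat v$ is the exact supremum over uncorrelated $b_i$. Let $m$ be a power of two, let $O$ be an orthogonal matrix with entries $\pm m^{-1/2}$, and take $Q(\xi)=\|O\xi\|_\infty$. A uniformly chosen row of $O$, multiplied by $\sqrt m$ and a random sign, has identity covariance. Hence $\hat v\ge\sqrt m$. For independent $b_i$, symmetrization and the maximal inequality for sums with random signs give $v(\kappa)\le2(2\kappa\ln2m)^{1/2}$. So (2) requires $\kappa\ge m/(8\ln2m)$, against $2\theta\ln m+30$ for program (10).
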